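# Automatic relevance determination from noiseless data: what the likelihood discards and gradient descent keeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automatic relevance determination (ARD) gives a Gaussian process one lengthscale per input, trains the lengthscales on the marginal likelihood, and uses them to decide which inputs matter. It has been open whether this selects the right inputs of a fixed function observed without noise. We answer the question for Matérn kernels of smoothness $\nu$ and random designs in a fixed dimension $d$. For every $\nu>1$, the likelihood itself discards relevant inputs: at any maximizer, the relative weight of an additive linear input tends to zero. Gradient descent on the log-lengthscales behaves differently. From any initialization, it separates all $s$ relevant inputs from the irrelevant ones exponentially fast, provided that $(s-1)\nu<4d$. In particular, for $\nu\le4$, ARD with early stopping is selection consistent for every smooth function, even with dependent inputs. We also show that the threshold $(s-1)\nu=4d$ is sharp.

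## 1 Introduction

ARD (MacKay, 1994; Neal, 1996; Williams and Rasmussen, 1996) is the usual way to screen inputs with a Gaussian process. It is widely applied to deterministic functions, for instance in computer experiments (Welch et al., 1992). Its theory is much less developed. Selection guarantees are known for hierarchical priors that build in sparsity, rather than for the plain procedure (see the survey of Cai, 2026). For noiseless data, Karvonen and Oates (2023) pose as an open problem how the fitted kernel parameters depend on the target function.

Noiseless data raise a particular difficulty. Every choice of lengthscales fits the sample exactly, and the loss per observation diverges to $-\infty$ as the sample grows. The loss is also not known to be convex, so a description of its minimizers need not describe training. We study the minimizers and the training dynamics separately, and find that they disagree:

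- The **minimizers of the loss** favour nonlinear inputs. An input that enters only through an additive polynomial of degree less than $\nu$ receives vanishing relative weight, however large its effect.
- **Gradient descent** separates relevant from irrelevant inputs for every smooth target when $(s-1)\nu<4d$. This always holds for the standard choices $\nu=1/2,\,3/2,\,5/2$. When $(s-1)\nu>4d$, the separation can fail.

**Organization:** Section 3 summarizes the results. Section 4 analyzes the loss landscape and Section 5 the dynamics. Routine estimates are proved in the appendix.

## 2 Setup

**Data distribution:** Fix $d\ge2$ and $\nu>0$, and put $m=\nu+d/2$ and $\Omega=[0,1]^d$. The inputs $X_1,\dots,X_n$ are i.i.d. with a density $\rho$ that is bounded above and away from zero on $\Omega$. Their coordinates need not be independent. We observe $y_i=f(X_i)$, where $f$ belongs to the Sobolev space $H^{m+1}(\mathbb R^d)$ and is not constant on $\Omega$. Input $k$ is *relevant* if $f|_\Omega$ depends on $x_k$. We write $S$ for the set of relevant inputs and $s=|S|$.

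**The trained model:** The Matérn correlation function is
$$\Phi(z)=\int e^{i\omega\cdot z}w(\omega)\,d\omega,\qquad w(\omega)\propto(1+|\omega|^2)^{-m},\qquad \int w=1 .$$
Given inverse lengthscales $a\in[0,\infty)^d\setminus\{0\}$, let $Z_i=a\odot X_i$ (the entrywise product) and $K_{il}=\Phi(Z_i-Z_l)$. The model is $y\sim N(0,\sigma^2K)$. As usual in kriging, we substitute the optimal variance $\sigma^2=y^\top K^{-1}y/n$. Up to a term depending only on $n$, the negative log-likelihood per observation is then
$$L=\psi_n+D_n,\qquad \psi_n=\tfrac12\log\big(y^\top K^{-1}y\big),\qquad D_n=\tfrac1{2n}\log\det K. \tag{1}$$
Training acts on $\theta=\log a$. We consider the gradient flow $\dot\theta=-\nabla L(\theta)$, and also gradient descent with step size $\eta$. For the latter, the $i$-th iterate is placed at time $t=i\eta$ and the path is interpolated linearly.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$, with everything else fixed. Constants $C$ never depend on $n$, the sample, the current parameter or the time.

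## 3 Our Results

**Landscape: the likelihood discards polynomial effects.** We first determine how fast the optimal loss diverges, and what the parameters attaining that speed look like.

**Theorem 1** (Informal version of Theorem 3). *Suppose $f$ is a polynomial of degree less than $\nu$ plus a sufficiently nonlinear function of $r$ inputs. Then $\inf L=-\frac\nu r\log n+O(1)$. At every near-minimizer, these $r$ inputs have comparable inverse lengthscales, and all others are smaller by a factor $O(n^{-1/r})$. Every ordering of the other inputs occurs at some near-minimizer.*

For $\nu<1$ the $r$ inputs are exactly the relevant ones, so maximum likelihood selects correctly. For $\nu>1$ they need not be. Take $\nu=5/2$, $d=10$ and $f(x)=\sin x_1+100x_2$. Any maximum likelihood estimate has $a_2/a_1=O(1/n)$, and there are near-minimizers that rank $x_2$ below all eight irrelevant inputs.

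**Dynamics: gradient descent keeps every relevant input.** Define the two rates
$$b=\frac\nu d,\qquad b_*(s)=\frac{(s+3)\,b^2}{4\,(b+\min(1,\nu))}.$$
We have $b_*(s)<b$ exactly when $(s-1)b<4\min(1,\nu)$. This is equivalent to $(s-1)\nu<4d$, since both conditions hold automatically for $\nu\le1$.

**Theorem 2** (Informal version of Theorems 4 and 5). *From any initialization, and for a time of order $\log n$, irrelevant inverse lengthscales decay at exponential rate at least $b$ and relevant ones at rate at most $b_*(s)$. If $(s-1)\nu>4d$, a relevant input can decay in step with the irrelevant ones.*

In the example above, $b=1/4$ and $b_*=1/16$, so training ranks both $x_1$ and $x_2$ far above the other inputs. The theorem needs no nonlinearity assumption on $f$. It concerns training that is stopped early, and Theorem 1 shows what is lost by optimizing to the end.

All our results are asymptotic in $n$ with $d$ fixed. We do not treat noisy observations or the boundary case $(s-1)\nu=4d$.

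### 3.1 Related work

**Variable selection with kernels.** Jiang and Tokdar (2021) prove selection consistency in noisy regression for a Gaussian process with a prior over subsets of inputs. Ben Salem et al. (2019) relate infinite lengthscales to inactive inputs and use them for sequential design. Piironen and Vehtari (2016) and Paananen et al. (2019) observe that ARD undervalues linear inputs; Theorem 1 proves a strong form of this for noiseless data. Jordan et al. (2021) obtain sparsity without a penalty for other kernel objectives, when the irrelevant inputs are independent of the signal.

**Maximum likelihood for deterministic functions.** Existing asymptotic results concern the variance (Xu and Stein, 2017; Karvonen et al., 2020), the smoothness (Karvonen, 2023), or the lengthscale of a univariate Gaussian kernel (Pramanick and Karvonen, 2026). Karvonen and Oates (2023) show that a single Matérn lengthscale is estimated as infinite exactly when the data are constant. These works do not address selection or training dynamics. Like Karvonen (2023), we compare determinants through conditional variances.

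**Implicit bias.** Koehler et al. (2022) show that gradient flow removes unused directions in linear variational autoencoders. We use their technique of optimizing out a variance and then proving a one-sided bound on the gradient along the unused parameters. Here the bound comes from a limit theorem for the determinant, and a second argument is needed to protect the relevant parameters.

## 4 Landscape Analysis

**Preliminaries and notation.** Let $(H,\|\cdot\|)$ be the reproducing kernel Hilbert space of $\Phi$, which is $H^m(\mathbb R^d)$. Let $\mathcal P$ be the polynomials of degree at most $\lfloor\nu\rfloor$. For a finite signed measure $\mu$, write $|\mu|$ for its total variation and $\langle\mu,u\rangle=\int u\,d\mu$. The functional $u\mapsto\langle\mu,u(a\odot\cdot)\rangle$ on $H$ has squared norm
$$\|\mu\|_a^2=\int|\hat\mu(a\odot\omega)|^2w(\omega)\,d\omega .$$
This equals $c^\top Kc$ when $\mu=\sum_ic_i\delta_{X_i}$. For closed $E\subseteq\Omega$, Hilbert space duality gives
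$$Q_E(a):=\min\big\{\|u\|^2:\ u(a\odot x)=f(x)\text{ for all }x\in E\big\}=\sup_{\mu\text{ on }E}\frac{\langle\mu,f\rangle^2}{\|\mu\|_a^2}. \tag{2}$$
When $E$ is the sample, this is $Q_n:=y^\top K^{-1}y$.

The conditional variance of point $i$ given a set $I$ of other points is the minimum of $c^\top Kc$ over $c$ supported on $I\cup\{i\}$ with $c_i=1$. In any ordering of the points, $\det K$ is the product of the successive conditional variances.

The next two lemmas use standard tools of scattered data approximation (Wendland, 2005). They are proved in Appendix A.

**Lemma 1** (Kernel estimates). *Suppose $a\odot\operatorname{supp}\mu$ has diameter at most $\tau$.*

1. *If $\mu$ annihilates $\mathcal P$, then $\|\mu\|_a\le C|\mu|\min(1,\tau)^\nu$.*
2. *If $\mu$ annihilates constants and $0<p<\min(1,\nu)$, then $\|\mu\|_a\le C_p|\mu|\tau^p$.*
3. *For $u\in H$ and $0<\tau\le1$, we have $\|u(\cdot/\tau)\|\le\tau^{-\nu}\|u\|$.*
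4. *Every conditional variance of point $i$ is at least $C^{-1}\min(1,\delta_i)^{2\nu}$, where $\delta_i=\min_{l\ne i}|Z_i-Z_l|$.*

**Lemma 2** (The design). *W.h.p. the following hold.*

- **(E1)** *$|X_{ij}-X_{lj}|\ge n^{-3}$ for all $i\ne l$ and all $j$.*
- **(E2)** *Let $B\subseteq\Omega$ be any axis-parallel box of volume at least $C_0\log n/n$, and let $x\in B$. There is a measure $\mu_x$ on the sample points in $B$ such that $|\mu_x|\le2$ and $\mu_x-\delta_x$ annihilates $\mathcal P$.*
- **(E3)** *For all powers of two $\ell_1,\dots,\ell_d\in[n^{-4},1]$, at most $Cn^2\prod_j\ell_j+n^{2/3}$ ordered pairs $i\ne l$ satisfy $|X_{ij}-X_{lj}|\le\ell_j$ for every $j$.*

**Theorem 3** (Near-minimizers of the loss). *Suppose $f(x)=g(x_N)+\pi(x)$ on $\Omega$, where $|N|=r\ge1$ and $\pi$ is a polynomial of degree less than $\nu$. Suppose that for each $k\in N$ there is a segment in $\Omega$, parallel to the $k$-th axis, on which $f$ is not a polynomial of degree at most $\nu$. Then w.h.p. $|\inf L+\frac\nu r\log n|\le C$. Moreover:*

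1. *For any fixed exponents $p_j\ge1/r$, $j\notin N$, there is $A>0$ such that the point with $a_k=n^{-A}$ for $k\in N$ and $a_j=n^{-A-p_j}$ for $j\notin N$ satisfies $L(a)\le-\frac\nu r\log n+C$ w.h.p.*
2. *For any fixed $\Delta$, w.h.p. every $a$ with $L(a)\le-\frac\nu r\log n+\Delta$ satisfies*
$$a_k\le C_\Delta\,\alpha\quad(k\in N),\qquad a_j\le C_\Delta\,n^{-1/r}\alpha\quad(j\notin N),\qquad\text{where }\alpha=\min_{k\in N}a_k .$$

When $\nu<1$, every $f$ satisfies the hypothesis with $N=S$ and $\pi=0$.

*Proof.* We start with part 1. Put $\tau=n^{-A}$. Let $F\in H$ agree with $f-\pi$ on $\Omega$, and let $\chi$ be a smooth cutoff equal to one on $\Omega$. With entrywise division, the function
$$u(z)=F(z/\tau)+\pi(z/a)\chi(z)$$
is feasible in (2). By Lemma 1(3),
$$\|u\|\le C\tau^{-\nu}+C(\min\nolimits_ja_j)^{-\deg\pi}.$$
Since $\deg\pi<\nu$, this is at most $C\tau^{-\nu}$ when $A$ is large. Thus $\psi_n\le-\nu\log\tau+C$.

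To bound $D_n$, let $P=\dim\mathcal P$ and consider any $i>P$ sample points. Split $[0,1]^N$ into $\lfloor((i-1)/P)^{1/r}\rfloor^r$ equal cubes. One cube contains the $N$-coordinates of $P+1$ of the points. The corresponding $Z$'s have diameter at most $C\tau i^{-1/r}$.

Some nonzero measure on these $P+1$ points annihilates $\mathcal P$. Normalize it so that its weight of largest modulus equals one. By Lemma 1(1), the point carrying that weight has conditional variance at most $C(\tau i^{-1/r})^{2\nu}$ given the other $i-1$. Remove this point and repeat. The last $P$ points have determinant at most one, so
$$D_n\le\frac\nu n\sum_{i=P+1}^n\log(\tau i^{-1/r})+C\le\nu\log\tau-\frac\nu r\log n+C .$$
Adding the two bounds proves part 1.

For part 2, assume (E1)–(E3) and let $a$ be arbitrary. Put
$$V(\tau)=\prod_j\max(1,a_j/\tau),$$
and define the spacing $h\in(0,\max_ja_j)$ by $V(h)=n$.

*The determinant.* By (E1), $\delta_i\ge n^{-3}h$ for every $i$. Suppose $\delta_i\le2^{-u}h$ for an integer $0\le u\le3\log_2n$. Then some $l\neq i$ satisfies $|X_{ij}-X_{lj}|\le\min(1,2^{-u}h/a_j)$ for all $j$. These bounds are each at least $n^{-4}$, and their product is at most $2^{-u}/n$.

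After rounding them up to powers of two, (E3) shows that there are at most $Cn2^{-u}+n^{2/3}$ such indices $i$. Summing over $u$ gives $\sum_i\log^+(h/\delta_i)\le Cn$. Lemma 1(4) now yields
$$D_n\ge\nu\log\min(1,h)-C. \tag{3}$$

*The data fit.* Choose $k\in N$ with $a_k=\alpha$, and put $\tau=\alpha+h\log^2n$. By hypothesis there is a fixed, finitely supported measure $\mu=\sum_vc_v\delta_v$ on a segment parallel to the $k$-th axis that annihilates $\mathcal P$ and has $\langle\mu,f\rangle=1$.

Enclose each $v$ in a box in $\Omega$ with sides $\varepsilon\min(1,\tau/a_j)$. For large $n$ we have $V(\tau)\le n/\log^2n$, so (E2) applies to these boxes. The measure $\mu'=\sum_vc_v\mu_v$ lives on the sample and annihilates $\mathcal P$. By uniform continuity of $f$, we have $\langle\mu',f\rangle\ge1/2$ when $\varepsilon$ is a small constant. Also $|\mu'|\le C$, and $a\odot\operatorname{supp}\mu'$ has diameter at most $C\tau$. Hence (2) and Lemma 1(1) give
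$$\psi_n\ge-\nu\log\min(1,\alpha+h\log^2n)-C. \tag{4}$$

*Combining the bounds.* If $L(a)\le-\frac\nu r\log n+\Delta$, then (3) and (4) imply
$$\min(1,h)\le Ce^{\Delta/\nu}n^{-1/r}\min(1,\alpha+h\log^2n).$$
For large $n$ this forces $h<1$, and then $h\le Rn^{-1/r}\alpha$ with $R=2Ce^{\Delta/\nu}$. In particular $\alpha>0$. Since $V$ is nonincreasing, $V(Rn^{-1/r}\alpha)\le n$, and therefore
$$\prod_{k\in N}\frac{a_k}{\alpha}\ \prod_{j\notin N}\max\Big(1,\frac{a_jn^{1/r}}{R\alpha}\Big)\le R^r .$$
Every factor is at least one, so every factor is at most $R^r$. This proves part 2. It also shows that $R\ge1$, so no such $a$ exists when $\Delta$ is a sufficiently negative constant. This is the lower bound on $\inf L$. ∎

## 5 Implicit bias of gradient descent

We now show that training keeps the inputs that the optimum discards.

**Theorem 4** (Separation by gradient descent). *There is $c=c(\nu,d)>0$ with the following property. For every $f$, every initialization $\theta(0)$ and every $\varepsilon>0$, there is $C$ such that w.h.p. the gradient flow satisfies, for all $0\le t\le c\log n$,*
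$$a_j(t)\le a_j(0)\,e^{-(b-\varepsilon)t}\quad(j\notin S),\qquad a_k(t)\ge C^{-1}e^{-(b_*(s)+\varepsilon)t}\quad(k\in S).$$
*The same holds for gradient descent with any step size $\eta\le\eta_0(\varepsilon,\nu,d)$.*

This gives a selection rule. Suppose $s\le\bar s$ and $(\bar s-1)\nu<4d$. Put $\bar b=(b+b_*(\bar s))/2$, and stop at any time $T_n\to\infty$ with $T_n\le c\log n$. Taking $\varepsilon<b-\bar b$ in the theorem shows that
$$\{k:\ a_k(T_n)\ge e^{-\bar bT_n}\}=S\quad\text{w.h.p.} \tag{5}$$
For $\nu\le4$ we may take $\bar s=d$, so the rule needs no knowledge of $f$.

The proof treats the two terms of (1) separately. The determinant pushes all coordinates down with the same force $b$. The data fit can resist only in relevant coordinates. We first record a smoothness bound, proved in Appendix A, that lets us pass from values of the loss to its gradient. Write $w_\theta(\xi)=e^{-\sum_j\theta_j}w(e^{-\theta}\odot\xi)$, so that $\|\mu\|_a^2=\int|\hat\mu|^2w_\theta$.

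**Lemma 3** (Uniform smoothness). *There is $\Lambda=\Lambda(\nu,d)$ such that $w_{\theta'}\le e^{2\Lambda\|\theta-\theta'\|_\infty}w_\theta$. For distinct sample points and $y\ne0$, all first and second partial derivatives of $\psi_n$ and $D_n$ in $\theta$ are bounded by $\Lambda$.*

In particular, the flow exists for all time. We will repeatedly use that any $F$ with Lipschitz gradient satisfies
$$\partial_jF(\theta)=\frac{F(\theta+ue_j)-F(\theta)}u+O(u),\qquad u>0. \tag{6}$$

**The data-fit term.** Let $Q=Q_\Omega$ and $\psi=\frac12\log Q$. This function does not depend on $\rho$.

**Lemma 4** (Limit of the data fit). *The function $\psi$ has a bounded Lipschitz gradient, and:*

1. *For some $c_1=c_1(\nu,d)>0$, we have $\nabla\psi_n-\nabla\psi\to0$ in probability, uniformly on $\|\theta\|_\infty\le c_1\log n$.*
2. *If $j\notin S$, then $\partial_j\psi\ge0$ everywhere.*
3. *If $k\in S$ and $0<p<\min(1,\nu)$, then $\psi(\theta)\ge-p\theta_k-C$ everywhere.*

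*Proof.* We may assume that $f$ has compact support and that (E2) holds. Put
$$M=e^{\Lambda\|\theta\|_\infty},\qquad\ell=(C_0\log n/n)^{1/d},\qquad\tau=\ell^{\nu/(m+1)}.$$
We have $Q_n\le Q$, and Lemma 3 gives $(CM)^{-1}\le Q^{1/2}\le CM$.

Let $u_n$ attain the minimum defining $Q_n$, and put $f_n=u_n(a\odot\cdot)$. Then $\|f_n\|\le M\|u_n\|\le CM^2$. The function $f-f_n$ vanishes on the sample. Applying (E2) to cubes of side $\ell$, and then Lemma 1(1), gives
$$|f(x)-f_n(x)|=|\langle\delta_x-\mu_x,f-f_n\rangle|\le CM^2\ell^\nu\qquad(x\in\Omega).$$

Fix a smooth probability density $\varphi$ supported in $\Omega$, and define
$$Tu(x)=\int u\big((1-\tau)x+\tau v\big)\varphi(v)\,dv .$$
Since $f\in H^{m+1}$ has compact support, differentiating in $\tau$ shows that $\|Tf-f\|\le C\tau$.

Let $\mu$ be a measure on $\Omega$ with $\|\mu\|_a=1$, and define $\mu'$ by $\langle\mu',u\rangle=\langle\mu,Tu\rangle$. By convexity, $\mu'$ is supported in $\Omega$. Its Fourier transform is $\hat\mu((1-\tau)\xi)\hat\varphi(\tau\xi)$. Using $|\hat\varphi|\le1$ and $|\hat\varphi(\tau\xi)|^2\le C\tau^{-2m}w(\xi)$, we get
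$$\|\mu'\|_a\le\|\mu\|_{(1-\tau)a}\le1+C\tau,\qquad|\mu'|\le\|\mu'\|_{L^2}\le CM\tau^{-m}.$$
Therefore
$$\langle\mu,f\rangle=\langle\mu,f-Tf\rangle+\langle\mu',f-f_n\rangle+\langle\mu',f_n\rangle\le CM^3\tau+(1+C\tau)Q_n^{1/2}.$$
Taking the supremum over $\mu$ gives $1\ge(Q_n/Q)^{1/2}\ge1-CM^4\tau$. Hence $\psi_n-\psi\to0$ uniformly on $\|\theta\|_\infty\le c_1\log n+1$, for a small $c_1(\nu,d)$.

By Lemma 3 and the Arzelà–Ascoli theorem, the limit $\psi$ has a bounded Lipschitz gradient. Part 1 follows by applying (6) to $\psi_n-\psi$.

For part 2, the constraint in (2) reads $u(z)=f(z/a)$ on the box $\prod_l[0,a_l]$. If $j\notin S$, increasing $a_j$ enlarges the box and leaves the previously prescribed values unchanged. So $Q$ cannot decrease.

For part 3, choose $x,x'\in\Omega$ that differ only in coordinate $k$ and have $f(x)\ne f(x')$. Apply (2) and Lemma 1(2) to $\delta_x-\delta_{x'}$. ∎

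**The determinant term.** The force exerted by the determinant is asymptotically independent of both the design density and the current lengthscales.

**Lemma 5** (Constant force). *Let $\gamma=n^{1/(10d)}$. For each $j$, we have $\partial_jD_n\to b$ in probability, uniformly on $\|\theta\|_\infty\le\log\gamma$.*

*Proof.* We show that the $d$ partial derivatives asymptotically sum to $\nu$, and that they are asymptotically equal. On (E1), Lemma 1(4) gives
$$\operatorname{tr}K^{-1}\le Cn^{1+8\nu} \tag{7}$$
whenever $\|\theta\|_\infty\le\log\gamma+1$.

*Step 1: the sum.* With $\omega=e^{-\theta}\odot\xi$, differentiation gives $\sum_j\partial_j\log w_\theta=2\nu-2m/(1+|\omega|^2)$. Thus
$$\sum_j\partial_jD_n=\nu-\frac mn\operatorname{tr}(K^{-1}K^+),$$
where $K^+$ is defined like $K$ with $w$ replaced by $w/(1+|\omega|^2)$. Note that $0\preceq K^+\preceq K$.

Let $q=\lceil\gamma^2\rceil$, and consider the vectors $c$ for which $\sum_ic_i\delta_{Z_i}$ annihilates all polynomials of degree less than $q$. They form a subspace of codimension at most $q^d=o(n)$. For such $c$, for $|\omega|\le\log n$ and for large $n$, Taylor's theorem gives
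$$\Big|\sum_lc_le^{i\omega\cdot Z_l}\Big|\le\|c\|_1\frac{(\sqrt d\,\gamma\log n)^q}{q!}\le2^{-q}\|c\|_1 .$$
Splitting the frequency integral at $|\omega|=\log n$ and using (7),
$$c^\top K^+c\le\frac{c^\top Kc}{\log^2n}+n4^{-q}\|c\|_2^2\le\frac{2\,c^\top Kc}{\log^2n}.$$
By the min-max principle, all but $o(n)$ eigenvalues of $K^{-1}K^+$ are at most $2/\log^2n$. The others are at most one. Hence $\sum_j\partial_jD_n\to\nu$ uniformly.

*Step 2: reduction to a locally uniform design.* Fix $j\ne k$ and $u\in(0,1]$. Put $\lambda=n^{-8\nu-2}$ and
$$G(\theta)=\frac1{2n}\Big[\log\det(K_{\theta+ue_j}+\lambda I)-\log\det(K_{\theta+ue_k}+\lambda I)\Big].$$
By (7), $G(\theta)=D_n(\theta+ue_j)-D_n(\theta+ue_k)+o(1)$ on (E1). In view of (6), it suffices to prove that $\sup_\theta|G|\to0$ in probability for each fixed $u$.

By Lemma 3, the two matrices in $G$ define quadratic forms within a constant factor of each other. The same is then true of their conditional variances. Replacing one sample point therefore changes $G$ by at most $C/n$, and McDiarmid's inequality gives
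$$\Pr\big(|G-\mathbb EG|>n^{-1/4}\big)\le2e^{-\sqrt n/C}.$$
Lemma 3 also makes $G$ Lipschitz in $\theta$. After a union bound over a net of mesh $1/n$, it remains to show that $\mathbb EG\to0$ uniformly in $\theta$.

Fix $\theta$, and fill the box $a\odot\Omega$ with as many grid cubes of side $\gamma^{-2}$ as fit. Their preimages in $\Omega$ have sides at most $1/\gamma$. Obtain $\rho'$ by averaging $\rho$ on each preimage and leaving it unchanged elsewhere. Then $\|\rho-\rho'\|_{L^1}\to0$ uniformly in $\theta$, as one sees by approximating $\rho$ in $L^1$ by a continuous function.

Coupling the two samples shows that replacing $\rho$ by $\rho'$ changes $\mathbb EG$ by at most $C\|\rho-\rho'\|_{L^1}$. We may thus sample from $\rho'$.

*Step 3: decoupling the cubes.* Call the points of a cube at distance at least $\gamma^{-3}$ from its boundary its *core*. Let $K$ be either kernel matrix in $G$. Define $K^\circ$ by keeping the entries for which $Z_i$ and $Z_l$ lie in the same core, and setting the rest to zero. Both $K$ and $K^\circ$ are positive semidefinite with norm at most $n$.

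The expected number of points outside the cores is $O(n/\gamma)$. Their rows and columns contribute at most twice their number to the rank of $K-K^\circ$.

For the remaining entries we use the far-field expansion familiar from hierarchical matrices (Hackbusch, 1999). Since $\Phi$ is a scale mixture of Gaussians, $|\partial^\beta\Phi(z)|\le C_\beta|z|^{-|\beta|}$. This bound survives stretching one coordinate by $e^u$. Split the cores into subcubes of diameter at most $\gamma^{-4}$, using $O(\gamma^{5d})=O(\sqrt n)$ subcubes in all.

When $Z_i$ and $Z_l$ lie in different cores, expand $K_{il}$ in $Z_i$ to order $p-1$ about the centre of its subcube. The error is at most $C_p\gamma^{-p}$. The expanded rows belonging to one subcube span a space of dimension at most $p^d$. Taking $p$ to be a large constant, we obtain
$$K-K^\circ=R+E,\qquad\mathbb E\operatorname{rank}R\le Cn/\gamma,\qquad\|E\|_{\rm op}\le\lambda/n .$$

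Weyl's inequality for singular values gives $\sigma_{i+\operatorname{rank}R}(K)\le\sigma_i(K^\circ)+\lambda/n$, and likewise with $K$ and $K^\circ$ exchanged. Consequently
$$\big|\log\det(K+\lambda I)-\log\det(K^\circ+\lambda I)\big|\le C\operatorname{rank}(R)\log n+1 .$$
If $G^\circ$ denotes $G$ computed from the two block matrices, then $\mathbb E|G-G^\circ|\le C\log n/\gamma\to0$.

Finally, exchange coordinates $j$ and $k$ about the centre of each cube. This preserves the cores and the law of the sample under $\rho'$. Because $\Phi$ is radial, it exchanges the two block matrices. Hence $\mathbb EG^\circ=0$. ∎

With both forces identified, we can prove the main theorem. A relevant inverse lengthscale can only become small if $\psi$ becomes large, and the dynamics limit how fast $\psi$ can grow.

*Proof of Theorem 4.* Let $v=-\dot\theta$. By Lemma 3, $\|v\|_\infty\le2\Lambda$. So for a small $c(\nu,d)$ and large $n$, the path stays in the regions of Lemmas 4 and 5 until time $c\log n$.

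Fix $\delta>0$. By those lemmas, w.h.p. we have throughout this interval
$$v=\nabla\psi(\theta)+b\mathbf 1+e(t),\qquad\|e(t)\|_\infty\le\delta. \tag{8}$$
For gradient descent, Lemma 3 bounds the additional error by $4d\Lambda^2\eta$. Thus (8) also holds, for almost every $t$, when $\eta$ is small.

If $j\notin S$, Lemma 4(2) gives $v_j\ge b-\delta$. This proves the first claim.

Now fix $k\in S$. By (8),
$$\frac{d\psi}{dt}=-\sum_lv_l\,\partial_l\psi\le\sum_lv_l(b-v_l)+2d\Lambda\delta .$$
For every real $x$, we have both $x(b-x)\le b^2/4$ and $x(b-x)\le b(b-x)$. Use the first bound for $l\in S\setminus\{k\}$, and the second for $l=k$ and for $l\notin S$. With $\delta'=d(2\Lambda+b)\delta$, this gives
$$\frac{d\psi}{dt}\le\frac{(s-1)b^2}4+b(b+\dot\theta_k)+\delta' .$$
Integrating and applying Lemma 4(3),
$$-p\,\theta_k(t)-C\le\psi(\theta(t))\le\Big(\frac{(s+3)b^2}4+\delta'\Big)t+b\,\theta_k(t)+C .$$
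Therefore
$$\theta_k(t)\ge-\frac{(s+3)b^2/4+\delta'}{b+p}\,t-C .$$
Taking $p$ close to $\min(1,\nu)$ and $\delta$ small completes the proof. ∎

**Sharpness of the threshold.** Beyond the threshold, quadratic inputs can hide a linear one.

**Theorem 5** (Failure above the threshold). *Suppose $s<d$ and $(s-1)\nu>4d$, and let $f(x)=x_1+x_2^2+\dots+x_s^2$ on $\Omega$. Start the gradient flow at $\theta(0)=-A\mathbf 1$, with $A$ a sufficiently large constant. There are $C$ and $T_n\to\infty$ such that w.h.p.*
$$|\theta_l(t)+bt|\le C\qquad\text{for all }t\le T_n\text{ and all }l\in\{1,s+1,\dots,d\}.$$
*In particular, the relevant $a_1$ stays within a constant factor of every irrelevant $a_j$, and the rule (5) fails for every $\bar b<b$.*

*Proof.* We first study the limiting flow $\dot\theta=-\nabla\psi-b\mathbf 1$. By symmetry and uniqueness, $\theta_2=\dots=\theta_s$ along it.

The constraint defining $Q$ is $u(z)=c_1z_1+\sum_{k=2}^sc_kz_k^2$ on $\prod_l[0,a_l]$, where $c_1=e^{-\theta_1}$ and $c_k=e^{-2\theta_k}$. Thus $Q=c^\top\Gamma(\theta)c$, where $\Gamma$ is the Gram matrix of the minimum-norm extensions of these $s$ monomials from the box. It has three properties.

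- It is continuously differentiable. This follows by polarization from Lemma 4, applied to the monomials and their pairwise sums.
- It satisfies $\partial_l\Gamma\succeq0$ for all $l$, because the boxes are nested.
- It satisfies $C^{-1}I\preceq\Gamma\preceq CI$ when $\theta\le0$. A fixed cutoff gives the upper bound. For the lower bound, the hypothesis forces $\nu>4$, so $H$ embeds in $C^2$, and the $c_k$ are determined by derivatives of $u$ at $0$.

Define
$$\beta_l=\frac{c^\top(\partial_l\Gamma)c}{2Q},\qquad\chi=\frac{c_1(\Gamma c)_1}{Q},\qquad\zeta=\frac{c_1}{c_2}=e^{2\theta_2-\theta_1}.$$
When $\theta\le0$, the three properties give $0\le\beta_l\le C\,\partial_l\operatorname{tr}\Gamma$ and $|\chi|\le C\zeta$. Differentiating $Q$, and averaging over the coordinates $2,\dots,s$, we find
$$\dot\theta_1=-b-\beta_1+\chi,\qquad\dot\theta_2\le-b+\frac{2(1-\chi)}{s-1},\qquad\dot\theta_j=-b-\beta_j\quad(j>s). \tag{9}$$

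By hypothesis $\kappa:=b-4/(s-1)>0$. Choose $\zeta_0>0$ so that $\zeta\le\zeta_0$ and $\theta\le0$ imply $|\chi|\le\kappa/10$. As long as these two conditions hold, (9) gives $\dot\theta_l\le-b/4$ for all $l$. Hence $\theta$ stays negative, and
$$\int_0^t\sum_l\beta_l\le C\int_0^t\sum_l(-\dot\theta_l)\,\partial_l\operatorname{tr}\Gamma\le C\operatorname{tr}\Gamma(\theta(0))\le C_1,$$
with $C_1$ independent of $A$. Over the same period, (9) gives
$$\frac d{dt}\log\zeta\le-\kappa+5|\chi|+\beta_1\le-\frac\kappa2+\beta_1,\qquad\text{so}\qquad\zeta(t)\le e^{C_1-A-\kappa t/2}.$$
If $A$ is large, $\zeta$ never reaches $\zeta_0$, and these estimates hold for all time. Thus $\chi$ and all the $\beta_l$ are integrable on $[0,\infty)$. By (9), $\theta_l(t)+bt$ is bounded for $l=1$ and for $l>s$.

By Lemmas 4 and 5 and Gronwall's inequality, the empirical flow converges in probability to the limiting flow, uniformly on each bounded time interval. If $T_n\to\infty$ slowly enough, the two flows therefore stay within distance one on $[0,T_n]$ w.h.p. ∎

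## A Deferred Proofs

*Proof of Lemma 1.* If $\mu$ annihilates polynomials of degree at most $q$, Taylor's theorem gives
$$|\hat\mu(a\odot\omega)|\le|\mu|\min(1,\tau|\omega|)^{q+1}.$$
For part 1, take $q=\lfloor\nu\rfloor$ and use $w(\omega)\le C|\omega|^{-2\nu-d}$. Since $q+1>\nu$, the resulting integral converges and equals $C\tau^{2\nu}$. The bound $\|\mu\|_a\le|\mu|$ covers $\tau>1$.

For part 2, take $q=0$. Then $\min(1,\tau|\omega|)\le(\tau|\omega|)^p$, and $w$ has a finite moment of order $2p$.

For part 3, $\|u\|^2$ is a constant multiple of $\int|\hat u|^2(1+|\omega|^2)^m$. A change of variables gives $\|u(\cdot/\tau)\|^2\le\tau^{d-2m}\|u\|^2$.

For part 4, rescale a fixed smooth bump so that it equals one at $Z_i$ and vanishes outside the open ball of radius $\min(1,\delta_i)$. By part 3, the resulting function has $\|u\|\le C\min(1,\delta_i)^{-\nu}$. If $c_i=1$, then $1=\sum_lc_lu(Z_l)\le\|u\|(c^\top Kc)^{1/2}$. ∎

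*Proof of Lemma 2.* A union bound shows that (E1) fails with probability $O(1/n)$.

Axis-parallel boxes have finite VC dimension. By the ε-net theorem (Haussler and Welzl, 1987), w.h.p. every such box in $\Omega$ of volume at least $C\log n/n$ contains a sample point. Given a constant $J$, we can therefore choose $C_0$ so that every box $B$ in (E2) has a sample point in each of its $J^d$ congruent grid cells.

On the unit cube, $\sup|\nabla P|\le C\sup|P|$ for all $P\in\mathcal P$. Mapping $B$ to the unit cube and taking $J$ large gives
$$\sup_B|P|\le2\max_{X_i\in B}|P(X_i)|\qquad(P\in\mathcal P).$$
So the functional $(P(X_i))_{X_i\in B}\mapsto P(x)$ is well defined and has norm at most two with respect to the maximum norm. Its Hahn–Banach extension is $\mu_x$.

For (E3), a given pair satisfies the condition with probability at most $p=C\prod_j\ell_j$, even conditionally on one of its points. The number of such pairs has mean at most $n^2p$ and variance at most $C(n^2p+n^3p^2)$. By Chebyshev's inequality, it exceeds $2n^2p+n^{2/3}$ with probability $O(n^{-2/3})$. There are only $O(\log^dn)$ choices of $(\ell_j)$. ∎

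*Proof of Lemma 3.* With $\omega=e^{-\theta}\odot\xi$,
$$\partial_j\log w_\theta=-1+\frac{2m\,\omega_j^2}{1+|\omega|^2}.$$
This expression and its derivatives in $\theta$ are bounded in terms of $\nu$ and $d$. That proves the first claim, and also gives $|\partial^\beta w_\theta|\le Cw_\theta$ for $|\beta|\le2$. Hence $-CK\preceq\partial^\beta K\preceq CK$, so the matrices $B_\beta=K^{-1/2}(\partial^\beta K)K^{-1/2}$ have bounded operator norm.

Each first or second derivative of $D_n$ is a sum of at most two terms of the form $\pm\frac1{2n}\operatorname{tr}B$, where $B$ is a product of at most two of the $B_\beta$. Each first or second derivative of $Q_n$ is a sum of at most three terms $\pm y^\top K^{-1/2}BK^{-1/2}y$, and so is at most $CQ_n$ in absolute value. The bounds for $D_n$ and for $\psi_n=\frac12\log Q_n$ follow. ∎
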